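\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\begin{document}

\title{A Short Proof of the Equilibrium Theorem for the
Traffic and Charge Assignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the fast charging network model of Moradipari, Tucker, and
Alizadeh, whose main theorem identifies user equilibria with the solutions of
a finite-dimensional optimization problem. In this model, demand and road
times are fixed, energy requests are bounded, and each station has a plug-in
fee, a price per unit of energy, and a wait time that we take to be a
continuous nondecreasing function of its own arrival rate. We: 1) Obtain the
threshold structure of equilibrium flows from a counting argument. 2) Prove
the main theorem from one identity and one explicit improving move, with
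unused paths and equal prices allowed. The proof needs no derivatives,
multipliers, convexity, duality, or induction. 3) Show that, for strictly
increasing wait times and a positive density of energy requests, equilibrium
flows are unique up to exchanges between paths with identical cost functions.
This last qualification, absent from the original uniqueness theorem, cannot
be dropped.
\end{abstract}

\section{Introduction}

An electric vehicle (EV) driver who must recharge during a trip often has a
choice of stations. A station with cheap electricity may require a detour or a
long wait, and the saving justifies the delay only if the driver buys enough
energy. Drivers therefore separate according to their energy requests, and
their choices in turn set the wait times. An operator who wants to predict the
effect of its prices has to compute the resulting equilibrium.

Moradipari, Tucker, and Alizadeh \cite{MTA} call this the \textit{traffic and
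charge assignment problem}. Their main result \cite[Theorem 2]{MTA} states
that a flow is an equilibrium exactly when it minimizes an explicit function
$Z$ of the path flows. Their argument describes equilibria by thresholds
through an induction over paths, rewrites the threshold equations, and matches
them with the stationarity conditions of a Lagrangian. The convexity that
makes stationarity sufficient comes from a Hessian computation.

This paper gives a shorter proof. For fixed demand, constant road times,
bounded energy requests, and wait times that are continuous and nondecreasing
in each station's own arrival rate, our contributions are these:
\begin{itemize}
\item We show by counting users that every equilibrium flow can be realized by
giving each path one interval of users, ranked by energy request
(Theorem~\ref{thm:blocks}).
\item We prove the main theorem by comparing values of $Z$ directly
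(Theorem~\ref{thm:main}). If some user prefers another path, we take the
\emph{nearest} such path in the price order and widen its interval toward that
user. Everyone who is moved gains, so $Z$ falls.
\item For strictly increasing wait times and a positive density of requests,
we deduce uniqueness up to exchanges between paths with identical cost
functions (Theorem~\ref{thm:unique}). An example shows that the unqualified
statement \cite[Theorem 3]{MTA} is false.
\end{itemize}

The simplification comes from the choice of the nearest path. It produces an
improvement that is again an assignment by intervals, so $Z$ never has to be
differentiated or extended to a larger space. Unused paths and equal prices
need no separate treatment. Both matter in practice, since one station can
usually be reached by several routes. Our proofs rely on none of the results
cited below.

\textit{Related Works:} The integral of the wait time in $Z$, and its
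comparison with costs frozen at a given flow, go back to Beckmann, McGuire,
and Winsten \cite{BMW}. The ordering property that we use is the
single-crossing condition of economics \cite{MS}. Our choice of a nearest
deviation is in the spirit of the reduction to adjacent incentive constraints
in screening problems \cite{MR}.

The closest results concern travelers with a distributed value of time; our
account of the older ones follows the survey in \cite{AKM}. With the energy
request as the weight on money, $Z$ is the fixed-demand case of the objective
of Leurent \cite{Leurent}, who identifies equilibrium with its first-order
conditions and proves convexity. Marcotte and Zhu \cite{MZ} and Dial
\cite{Dial} use an infinite-dimensional convex program. Mixing two assignments
there destroys their interval structure, so a statement about $Z$ requires in
addition the equivalence of the two programs, due to Marcotte \cite{Marcotte}.
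Xie \textit{et al.} \cite{Xie} take the thresholds as variables and chain
Karush--Kuhn--Tucker inequalities along the paths. Their algorithm shifts one
boundary between adjacent efficient paths at a time, and is the closest
precedent that we know for our improving move. For more general type spaces,
Blanchet and Carlier \cite{BC} obtain a corresponding equivalence by
differentiating an optimal transport cost, and \cite{BCN} treats finitely many
types by Kantorovich duality.

Recently, Aguirre, Kleywegt, and Monteiro \cite{AKM} gave a
finite-dimensional convex formulation that allows equal prices and arbitrary
distributions of bounded support. We have compared our results with their
formulation but not with their proofs. We claim no novelty for the program or
for this level of generality. Our contribution is the argument.

Sections~\ref{sec:model} and~\ref{sec:user} recall the model.
Section~\ref{sec:eq} states the results, and Section~\ref{sec:ex} works
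through two examples. All proofs are collected in the Supplementary Material.

\section{System Model}\label{sec:model}

\subsection{Network and Users}

A finite directed network has road arcs $\mathcal A$ and charging stations
$\mathcal J$. Arc $a$ takes a constant time $t_a$. Each origin-destination
pair $(o,d)\in\mathcal O$ has a fixed demand $q_{od}>0$ of infinitesimal users
and feasible paths $p_1,\dots,p_{K_{od}}$, where $K_{od}\ge1$. Each path stops
at exactly one station. The indicators $\delta_{ai}$ and $\delta_{ji}$ record
whether $p_i$ uses arc $a$ and station $j$. We omit the subscript $od$ when
only one pair is under discussion.

Energy requests have a distribution function $G$ supported in a bounded
interval $[\epsilon_{\min},\epsilon_{\max}]$. Put
\[
G^{-1}(t)=\sup\{\epsilon:G(\epsilon)<t\},\qquad
E(x)=\int_0^xG^{-1}(t)\,dt
\]
for $0<t\le1$ and $0\le x\le1$, and set $G^{-1}(0)=\epsilon_{\min}$. We label
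the users of a pair by their \emph{rank} $u\in(0,q)$. User $u$ requests
\[
e(u)=G^{-1}(u/q)
\]
units of energy, so $e$ is bounded and nondecreasing.

\subsection{Charging Stations}

Station $j$ collects a plug-in fee $\tau_j$ and a price $\upsilon_j$ per unit
of energy. Delivering one unit takes time $\gamma$. At arrival rate
$\lambda_j$, the wait is $T_j(\lambda_j)$.

\textbf{Modeling Assumptions:} Throughout, each $T_j:[0,\infty)\to\mathbb R$
is continuous and nondecreasing. Two further conditions are used only where
stated:
\begin{itemize}
\item[(A1)] $G$ has a density $g$ that is positive on
$[\epsilon_{\min},\epsilon_{\max}]$.
\item[(A2)] Every $T_j$ is strictly increasing.
\end{itemize}
Both hold in \cite{MTA}, where the $T_j$ are also convex and continuously
differentiable.

\section{The User's Path Choice}\label{sec:user}

Users convert money into time at a common rate $\alpha>0$. For a request
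$\epsilon$, path $p_i$ costs
\begin{equation}\label{eq:cost}
C^{p_i}(\epsilon)=\psi^i+\alpha\theta^i\epsilon+\gamma\epsilon,
\end{equation}
where $\theta^i=\sum_j\delta_{ji}\upsilon_j$ is the electricity price on the
path and
\[
\psi^i=\sum_a\delta_{ai}t_a
+\sum_j\delta_{ji}\bigl(T_j(\lambda_j)+\alpha\tau_j\bigr).
\]
The charging time $\gamma\epsilon$ is the same on all paths. User $u$
therefore seeks a path that minimizes
\begin{equation}\label{eq:c}
c_i(u)=\psi^i+\alpha\theta^ie(u).
\end{equation}
We call such a path \emph{cheapest} for $u$. Two paths of one pair are
\emph{tied} if they have the same $\psi$ and the same $\theta$.

\section{Network Equilibrium}\label{sec:eq}

\subsection{Flows}

A flow $f=[f^i_{od}]$ is \emph{feasible} if $f\ge0$ and
$\sum_if^i_{od}=q_{od}$ for every pair. It determines the arc flows, station
arrival rates, and cumulative path flows
\begin{gather*}
x_a=\sum_{(o,d)}\sum_i\delta_{ai}f^i_{od},\qquad
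\lambda_j=\sum_{(o,d)}\sum_i\delta_{ji}f^i_{od},\\
Q^i_{od}=\sum_{k\le i}f^k_{od},\qquad Q^0_{od}=0.
\end{gather*}
We write $\lambda_j(f)$, and similarly for other quantities, when the flow
needs to be named.

A feasible flow is a \emph{user equilibrium} if it can be realized with almost
every user on a cheapest path, costs being evaluated at $\lambda(f)$. Formally,
each pair must have measurable shares $\sigma_i(u)\ge0$ with
$\sum_i\sigma_i(u)=1$ and $\int_0^q\sigma_i(u)\,du=f^i$ such that, for almost
every $u$, $\sigma_i(u)>0$ only if $p_i$ is cheapest for $u$. This is
Wardrop's first principle. It presupposes no threshold structure.

\subsection{Threshold Structure}

Number the paths of each pair so that $\theta^1\ge\dots\ge\theta^K$, listing
equal prices in any fixed order.

\begin{lemma}\label{lem:mono}
The function $c_m-c_k$ is nondecreasing if $m\le k$ and nonincreasing if
$m\ge k$.
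\end{lemma}
\noindent\textit{Proof.} See the Supplementary Material.

Thus a move to cheaper electricity is worth more to users of higher rank. This
suggests filling the paths in order. For a feasible flow $f$, define the
\emph{block} of path $p_i$ as
\[
B^i=(Q^{i-1},Q^i),
\]
and let $s_f(u)=i$ for $u\in B^i$. An unused path has an empty block, located
at $Q^{i-1}=Q^i$. We ignore the finitely many ranks at the ends of blocks.

\begin{theorem}\label{thm:blocks}
A feasible flow is a user equilibrium if and only if, for every pair and every
$i$, path $p_i$ is cheapest for all users in $B^i$.
\end{theorem}
\noindent\textit{Proof.} See the Supplementary Material.

Passing from ranks to energy requests gives the formulas of
\cite[Theorem 1 and Corollary 1.1]{MTA}, with the role of ties made explicit.

\begin{corollary}\label{cor:thr}
Assume (A1). Let $f$ be a user equilibrium and put $\pi^i=G^{-1}(Q^i/q)$. Then
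$\pi^0=\epsilon_{\min}$, $\pi^K=\epsilon_{\max}$, and
\begin{equation}\label{eq:flow}
f^i=q\int_{\pi^{i-1}}^{\pi^i}g(\epsilon)\,d\epsilon.
\end{equation}
A used path $p_i$ is cheapest for every request in $[\pi^{i-1},\pi^i]$. In the
interior of this interval, any other cheapest path is tied with $p_i$. If
$p_k$ is the next used path after $p_i$, then
$C^{p_i}(\pi^i)=C^{p_k}(\pi^i)$. When $\theta^i>\theta^k$, this reads
\begin{equation}\label{eq:thr}
\pi^i=\frac{\psi^k-\psi^i}{\alpha(\theta^i-\theta^k)}.
\end{equation}
\end{corollary}
\noindent\textit{Proof.} See the Supplementary Material.

\subsection{The Equivalent Optimization Problem}

We now come to the main theorem of \cite{MTA}. Neither (A1) nor (A2) is
needed.

\begin{theorem}\label{thm:main}
A feasible flow is a user equilibrium if and only if it minimizes
\begin{align}
Z(f)={}&\sum_ax_at_a+\alpha\sum_j\lambda_j\tau_j
+\sum_j\int_0^{\lambda_j}T_j(x)\,dx\nonumber\\
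&+\alpha\sum_{(o,d)}q_{od}\sum_i\theta^i_{od}
\Bigl[E\Bigl(\tfrac{Q^i_{od}}{q_{od}}\Bigr)
-E\Bigl(\tfrac{Q^{i-1}_{od}}{q_{od}}\Bigr)\Bigr]\label{eq:Z}
\end{align}
over all feasible flows.
\end{theorem}
\noindent\textit{Proof.} See the Supplementary Material.

The last term of \eqref{eq:Z} is the electricity bill, in units of time, when
each block takes its own path. Since $Z$ is continuous and the feasible set is
compact and nonempty, an equilibrium exists.

Our proof does not use convexity, but the property is useful for computation
and takes one line. Summation by parts turns the inner sum of the last term
into
\[
\theta^KE(1)+\sum_{i<K}(\theta^i-\theta^{i+1})E(Q^i/q).
\]
Both $E$ and $\lambda\mapsto\int_0^\lambda T_j$ are integrals of nondecreasing
functions, so $Z$ is convex.

\begin{theorem}\label{thm:unique}
Under (A2), all user equilibria have the same station arrival rates, and hence
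the same cost functions and the same ties. If (A1) also holds, they put the
same total flow on each class of tied paths. In particular, under (A1) and
(A2), the path flows and thresholds are unique whenever no two paths are tied
at equilibrium, for instance when the paths of each pair have distinct prices.
\end{theorem}
\noindent\textit{Proof.} See the Supplementary Material.

This is weaker than \cite[Theorem 3]{MTA}, which asserts unique path flows and
thresholds with no condition on ties. Section~\ref{sec:ties} gives a
counterexample to that assertion.

\section{Numerical Examples}\label{sec:ex}

Both examples have one pair, $q=\alpha=1$, wait times $T_j(x)=x$, no plug-in
fees, and requests uniform on $[0,1]$, so that $e(u)=u$. They satisfy all the
assumptions of \cite{MTA}.

\subsection{Three Stations with an Unused Path}

Take three paths, each with its own station, with road times $(1,\frac32,2)$
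and prices $(3,2,1)$. At $f=(\frac12,0,\frac12)$,
\[
c_1(u)=\tfrac32+3u,\quad c_2(u)=\tfrac32+2u,\quad c_3(u)=\tfrac52+u.
\]
The two used paths satisfy \eqref{eq:thr} at $\pi^1=\frac12$, yet user
$\frac14$ prefers $p_2$ to $p_1$. Equations among used paths, such as those of
\cite[Lemma 2]{MTA}, are therefore not sufficient for equilibrium.

Our improving move widens the empty block $B^2$ toward this user. It gives
$h=(\frac12-\rho,\rho,\frac12)$, and
\[
Z(h)-Z(f)=-\tfrac12\rho+\tfrac32\rho^2<0
\]
for small $\rho>0$. The equilibrium is $(\frac38,\frac14,\frac38)$, where the
costs are $\frac{11}8+3u$, $\frac74+2u$, and $\frac{19}8+u$.

\subsection{One Station with Two Routes}\label{sec:ties}

Take two paths with equal road times that stop at the same station. They are
tied at every flow. Hence $(z,1-z)$ is an equilibrium, with threshold
$\pi^1=z$, for every $z\in[0,1]$. The wait term of $Z$ is strictly convex in
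$\lambda$ but constant in $f$, and this is where the proof of
\cite[Theorem 3]{MTA} fails.

\section{Conclusion}

We gave an elementary proof that, in the model of \cite{MTA} with continuous
nondecreasing wait times, user equilibria are the minimizers of $Z$. A change
in $Z$ equals the change in the users' costs at frozen wait times plus a small
nonnegative remainder. At an equilibrium both terms are nonnegative. At any
other flow, widening one block makes their sum negative. We have not treated
socially optimal pricing, or wait times that depend on the amount of energy
delivered.

\section*{Supplementary Material}
\setcounter{subsection}{0}

\subsection{Notation}

\noindent
\begin{tabular}{@{}r@{\quad}l@{}}
$u,v,w$ & Ranks of users of one pair\\
$e(u)$ & Energy request of user $u$\\
$c_i(u)$ & Cost of $p_i$ for $u$, less the charging time\\
$Q^i$ & Total flow on $p_1,\dots,p_i$\\
$B^i$ & The block $(Q^{i-1},Q^i)$\\
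$s_f(u)$ & Index of the block of $f$ that contains $u$
\end{tabular}

\subsection{Proof of Lemma~\ref{lem:mono}}

\begin{proof}
By \eqref{eq:c}, $c_m-c_k$ is a constant plus $\alpha(\theta^m-\theta^k)e$,
and $e$ is nondecreasing.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blocks}}

\begin{proof}
If the condition holds, sending each block along its own path realizes $f$ as
an equilibrium.

Conversely, let $f$ be an equilibrium and let $u\in B^i$. Then $f^i>0$, so
$p_i$ is cheapest for some user $w$. We find a second user on the other side
of $u$ by counting.
\begin{itemize}
\item Suppose $w\le u$. Paths $p_1,\dots,p_i$ carry a mass $Q^i>u$, so some
user $v>u$ has a cheapest path $p_m$ with $m\le i$.
\item Suppose $w>u$. Paths $p_i,\dots,p_K$ carry a mass $q-Q^{i-1}>q-u$, so
some user $v<u$ has a cheapest path $p_m$ with $m\ge i$.
\end{itemize}
In both cases Lemma~\ref{lem:mono} gives
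\[
c_m(v)-c_i(v)\ge c_m(w)-c_i(w)\ge0,
\]
so $p_i$ is cheapest for $v$ as well. Every function $c_k-c_i$ is monotone and
is nonnegative at $w$ and at $v$. It is therefore nonnegative at $u$, which
lies between them.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:thr}}

\begin{proof}
Under (A1), $G$ is a continuous increasing bijection from
$[\epsilon_{\min},\epsilon_{\max}]$ to $[0,1]$. Thus $G(\pi^i)=Q^i/q$, which
gives the end values and \eqref{eq:flow}. For a used path $p_i$, the map $e$
takes $B^i$ onto $(\pi^{i-1},\pi^i)$. By Theorem~\ref{thm:blocks} and
continuity, every affine function $C^{p_m}-C^{p_i}$ is nonnegative on
$[\pi^{i-1},\pi^i]$. If it vanishes at an interior point, it vanishes
identically and the two paths are tied. Finally, if $p_k$ is the next used
path, then $\pi^i=\pi^{k-1}$ lies in the intervals of both $p_i$ and $p_k$, so
their costs agree there. By \eqref{eq:cost}, this gives \eqref{eq:thr} when
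$\theta^i>\theta^k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix a feasible flow $f$. The costs $c_i$ are always evaluated at $\lambda(f)$,
and $Q^i$ and $B^i$ refer to $f$ unless another flow is named.

\textit{1) The identity.} Let $h$ be feasible. The integral of $e$ over
$B^i(h)$ is $q[E(Q^i(h)/q)-E(Q^{i-1}(h)/q)]$. Hence, by \eqref{eq:c}, the
total $\sum_{(o,d)}\int_0^{q}c_{s_h(u)}(u)\,du$ is the expression $Z(h)$ with
each $\int_0^{\lambda_j(h)}T_j$ replaced by $\lambda_j(h)T_j(\lambda_j(f))$.
Subtracting the case $h=f$ gives
\begin{equation}\label{eq:id}
Z(h)-Z(f)=\sum_{(o,d)}\int_0^{q}\!
\bigl[c_{s_h(u)}(u)-c_{s_f(u)}(u)\bigr]du+R,
\end{equation}
where
\[
R=\sum_j\int_{\lambda_j(f)}^{\lambda_j(h)}
\bigl[T_j(x)-T_j(\lambda_j(f))\bigr]dx.
\]
Each term of $R$ is nonnegative because $T_j$ is nondecreasing. If no arrival
rate changes by more than $\rho$, then $R=o(\rho)$ as $\rho\to0$ because $T_j$
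is continuous.

\textit{2) An equilibrium is a minimizer.} If $f$ is an equilibrium, the
integrand in \eqref{eq:id} is nonnegative by Theorem~\ref{thm:blocks}. So
$Z(h)\ge Z(f)$ for every feasible $h$.

\textit{3) No other flow is a minimizer.} If $f$ is not an equilibrium, then
in some pair a user $u\in B^i$ strictly prefers another path to $p_i$. Among
such paths choose $p_k$ with $|k-i|$ least, and put
$\eta=c_i(u)-c_k(u)>0$. Let $W$ be the nonempty interval between $u$ and the
block of $p_k$:
\[
W=(u,Q^{k-1})\ \text{ if }k>i,\qquad W=(Q^k,u)\ \text{ if }k<i.
\]
For $v\in W$, the index $m=s_f(v)$ equals $i$ or lies strictly between $i$ and
$k$. Lemma~\ref{lem:mono} and then the choice of $k$ give
\[
c_m(v)-c_k(v)\ge c_m(u)-c_k(u)\ge c_i(u)-c_k(u)=\eta.
\]
Widen $B^k$ into $W$ by a length $\rho\in(0,|W|)$, moving the users so covered
to $p_k$. The path index is still nondecreasing in rank, so the new assignment
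is $s_h$ for the feasible flow $h$ that it induces. A mass $\rho$ of users has
moved, and each has gained at least $\eta$. By \eqref{eq:id},
\[
Z(h)-Z(f)\le-\eta\rho+o(\rho),
\]
which is negative for small $\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}

\begin{proof}
Let $f$ and $h$ be equilibria. The left side of \eqref{eq:id} is zero by
Theorem~\ref{thm:main}, and every term on the right is nonnegative. So each
term of $R$ vanishes, and (A2) forces $\lambda(h)=\lambda(f)$. The two
equilibria thus have the same cost functions.

Under (A1), $e$ is strictly increasing, so two paths that are not tied have
equal cost for at most one user. For all but finitely many $u$, the cheapest
paths therefore form a single class of tied paths. By
Theorem~\ref{thm:blocks}, both $s_f(u)$ and $s_h(u)$ index paths in that
class. Hence $f$ and $h$ give each class the same mass. If every class is a
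single path, then $f=h$, and the thresholds $G^{-1}(Q^i/q)$ agree as well.
\end{proof}

\end{document}
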